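# Nowhere Dense Convex Sets and the Strong CHIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex set $C$ satisfies the converse of Moreau's theorem if, for every closed convex set $D$ meeting $C$, the strong conical hull intersection property (strong CHIP) of $(C,D)$ forces the inf-convolution of their support functions to be exact. Ernst and Théra proved that in a Euclidean space this happens exactly when the boundary of $C$ contains no half-strip. We show that no criterion by forbidden boundary subsets exists in any nonreflexive weakly compactly generated Banach space, in particular in any separable nonreflexive one. Each such space contains a bounded, nowhere dense, closed convex set which satisfies the converse, while its intersection with a closed half-space does not. In every Banach space, we also characterize the sets $C$ such that each linear program with finite value on a nonempty intersection $C\cap D$ has either a solution, or a dual solution with no gap. This property implies the converse of Moreau's theorem. It is equivalent to the converse when $C$ has an interior point or a proper affine hull.

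**Key words.** strong conical hull intersection property, exact infimal convolution, nowhere dense convex set, weak compactness, qualification conditions

**AMS subject classifications.** 90C46, 46N10, 46B10, 52A07

## 1. Introduction

This article examines how much the boundary of a convex set can tell about duality for its intersections. Throughout, $X$ is a real Banach space with closed unit ball $B_X$. For a nonempty closed convex set $C\subset X$, we write $N_C(x)$ for its normal cone at $x$ and $\sigma_C(f)=\sup_C f$ for its support function.

Two intersecting closed convex sets $C$ and $D$ have the *strong CHIP* if
$$N_{C\cap D}(x)=N_C(x)+N_D(x)\qquad\forall x\in C\cap D. \tag{1.1}$$
This identity lets the two constraints be treated separately in optimality conditions (see [6]).

Let $f\in X^*$ be bounded above on $C\cap D$. The inf-convolution $\sigma_C\square\sigma_D$ is *exact at* $f$ if there are $f_1,f_2\in X^*$ with
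$$f=f_1+f_2,\qquad \sigma_{C\cap D}(f)=\sigma_C(f_1)+\sigma_D(f_2). \tag{1.2}$$
In that case the problem of maximizing $f$ on $C\cap D$ has a dual solution and no duality gap. The inf-convolution is *exact* if it is exact at every such $f$. Relation (1.1) is equivalent to exactness at those $f$ which attain their maximum on $C\cap D$. Thus exactness implies the strong CHIP, which is Moreau's theorem [11] for indicator functions. Formulations of exactness as a closedness condition are studied in [4, 5, 10].

The converse holds for pairs of cones, by Bauschke, Borwein, and Li [3] in Hilbert spaces and by Burachik and Jeyakumar [5] in Banach spaces. Ernst and Théra [9] fixed one of the two sets and considered the following property of $C$.

**(M)** For every closed convex set $D$ meeting $C$, if $(C,D)$ has the strong CHIP, then $\sigma_C\square\sigma_D$ is exact.

They proved that in a Euclidean space (M) holds if and only if the boundary of $C$ contains no half-strip, that is, no convex hull of two distinct parallel half-lines with the same direction and not on a common line. They also obtained the converse in reflexive spaces for pairs whose intersection is bounded, a flat, or a half-line.

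Call a closed convex set *large* if it is neither weakly compact nor contained in a line. In finite dimension, the large sets are those containing a half-strip. The natural candidate for a criterion in Banach spaces is therefore the following.

**(B)** The boundary of $C$ contains no large set.

We show that (B) always implies (M), and that the two are equivalent when $C$ has an interior point or a proper affine hull (Theorem 3.2). This covers all centrally symmetric sets.

Our main result (Theorem 4.1) shows that this approach cannot be completed. Let $X$ be nonreflexive and weakly compactly generated (WCG), the latter meaning that some weakly compact set has dense span. All separable spaces are WCG. We construct in $X$ two bounded, nowhere dense, closed convex sets, each containing a homothetic copy of the other, of which exactly one has (M). Both coincide with their boundaries. Thus (B) is not necessary for (M), and no other list of forbidden boundary subsets can replace it (Corollary 4.2). In separable nonreflexive spaces we also obtain unbounded nowhere dense sets with (M).

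The examples are explained by the following property, which clearly implies (M).

**(A)** For every closed convex set $D$ meeting $C$ and every $f\in X^*$ bounded above on $C\cap D$, either $f$ attains its maximum on $C\cap D$, or $\sigma_C\square\sigma_D$ is exact at $f$.

In every Banach space, $C$ has (A) if and only if $C-K$ is a neighborhood of the origin for every large set $K\subset C$ (Theorem 3.1). Among WCG spaces, (A) and (B) are equivalent for all $C$ exactly when the space is reflexive (Theorems 4.1 and 4.6). We do not decide whether (M) implies (A) for nowhere dense sets whose affine hull is $X$.

Section 2 gives the sufficient condition for (A). Section 3 constructs the sets $D$ needed for the necessity statements. Section 4 contains the examples and discusses the hypotheses on the space.

## 2. Convex sets without large marginal subsets

We shall use two classical results repeatedly.

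- *The Attouch–Brezis theorem* [2]. If $C,D\subset X$ are closed and convex and $0\in\operatorname{int}(C-D)$, then $\sigma_C\square\sigma_D$ is exact.
- *Robinson's lemma* [12, Lemma 1]. If a set-valued map between Banach spaces has a closed convex graph and a bounded domain, then its range and the closure of its range have the same interior.

Call a nonempty closed convex set $K\subset C$ *marginal* in $C$ if $0\notin\operatorname{int}(C-K)$. Every marginal subset lies in the boundary of $C$.

**Proposition 2.1.** *A closed convex set with no large marginal subset has (A), and hence (M). In particular, (B) implies (A).*

*Proof of Proposition 2.1.* Let $K=C\cap D\neq\emptyset$. If $K$ is not large, every $f\in X^*$ bounded above on $K$ attains its maximum there. If $K$ is large, then $0\in\operatorname{int}(C-K)\subset\operatorname{int}(C-D)$, and the Attouch–Brezis theorem applies. $\square$

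Marginality can be tested on bounded parts.

**Lemma 2.2.** *Let $K\subset C$ be nonempty closed convex sets, and put*
$$Z_R=\overline{(C\cap RB_X)-(K\cap RB_X)}.$$
*The following are equivalent:*

(i) *$K$ is marginal in $C$;*

(ii) *$0\notin\operatorname{int}Z_R$ for every $R>0$;*

(iii) *there is $v\in X$ such that $tv\notin Z_R$ for all $t>0$ and $R>0$.*

*Proof of Lemma 2.2.* Robinson's lemma, applied to the map $x\mapsto(C\cap RB_X)-x$ on $K\cap RB_X$, shows that (i) implies (ii).

The sets $Z_R$ are convex, increase with $R$, and contain $0$ when nonempty. If (iii) fails, it follows that $X=\bigcup_n n(Z_n\cap -Z_n)$. By Baire's theorem, one of the closed symmetric convex sets $Z_n\cap-Z_n$ is a neighborhood of $0$, so (ii) fails.

Finally, (iii) gives $tv\notin C-K$ for all $t>0$, which implies (i). $\square$

## 3. Convex sets with large marginal subsets

The condition in Proposition 2.1 is necessary for (A), and in two broad cases it is necessary for (M).

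**Theorem 3.1.** *A nonempty closed convex subset of a Banach space has (A) if and only if it has no large marginal subset.*

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a Banach space $X$.*

(i) *If a nonzero $h\in X^*$ attains its maximum on $C$ at every point of a large subset of $C$, then (M) fails.*

(ii) *If $\operatorname{int}C\ne\emptyset$, or if the (algebraic) affine hull of $C$ differs from $X$, then (M), (A), and (B) are equivalent.*

By Baire's theorem, every centrally symmetric closed convex set falls under (ii).

### 3.1. Construction and properties of the set $D$

We first extract from a large set a substitute for a half-strip.

**Lemma 3.3.** *Let $K_0$ be large. There are $f\in X^*$, $\alpha\in\mathbb R$, and points $p,c_1,c_2,\ldots$ of $K_0$ such that*
$$f(p)<\alpha<f(c_m),\qquad f(c_m)\to\alpha,$$
*and the sets $L_n=\overline{\operatorname{co}}\{c_m:m\ge n\}$ have empty intersection.*

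*Proof of Lemma 3.3.* Suppose first that $K_0$ is bounded. By Šmulian's theorem [8, V.6.2], since $K_0$ is not weakly compact, it contains a decreasing sequence of nonempty closed convex sets $H_n$ with empty intersection. Choose distinct $a,b\in K_0$ and $f\in X^*$ with $f(b-a)=1$. Choose $x_m\in H_m$. After passing to a subsequence, $f(x_m)$ tends to some $\beta$, and $\tau_m=|f(x_m)-\beta|+1/(4m)\le 1/2$. Put
$$q=\frac{a+b}{2},\qquad c_m=\frac{x_m+q+\tau_m(b-a)}2,\qquad \alpha=\frac{\beta+f(q)}2.$$
Then $c_m\in K_0$, $f(c_m)>\alpha$, and $f(c_m)\to\alpha$. For large $m$, the point $p=(x_m+a)/2$ satisfies $f(p)<\alpha$.

If $x$ belonged to every $L_n$, then $d(2x-q,H_n)$ would tend to $0$. This sequence is nondecreasing, so $2x-q$ would belong to every $H_n$, which is impossible.

Suppose now that $K_0$ is unbounded. Some element of $X^*$ is unbounded on $K_0$, and $K_0$ is not contained in a line. Hence a continuous linear map sends $K_0$ onto an unbounded convex subset of $\mathbb R^2$ with nonempty interior. The interior of that set contains a half-strip. After a linear change of coordinates, we obtain $g,f\in X^*$ and numbers $\alpha,\gamma$ and $\varepsilon>0$ such that
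$$(g,f)(K_0)\supset[\gamma,\infty)\times[\alpha-\varepsilon,\alpha+\varepsilon].$$
Choose $p,c_m\in K_0$ with $f(p)=\alpha-\varepsilon$, $g(c_m)=\gamma+m$, and $f(c_m)=\alpha+\varepsilon/m$. Since $g\ge\gamma+n$ on $L_n$, these sets have empty intersection. $\square$

The next proposition imposes countably many constraints on a set $D_0$. Only finitely many of them matter near any feasible point.

**Proposition 3.4.** *Let $C$ and $D_0$ be closed convex sets whose intersection $K_0$ is large. Suppose that $v\in X$ satisfies $K_0+[0,1]v\subset D_0$ and*
$$tv\notin\overline{(K_0\cap RB_X)-(K_0\cap RB_X)}\qquad\forall t>0,\ R>0. \tag{3.1}$$
*Then there are a closed convex set $D\subset D_0$ meeting $C$ and $f\in X^*$ such that*

(i) *$f$ is bounded above on $C\cap D$ but has no maximizer there;*

(ii) *$\sigma_C\square\sigma_D$ is not exact at $f$;*

(iii) *if $(C,D_0)$ has the strong CHIP, then so has $(C,D)$.*

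*Proof of Proposition 3.4.* Take $f,\alpha,p,c_m,L_n$ from Lemma 3.3. Translating all the sets and rescaling $f$, we may assume that $\alpha=0$ and $f(p)=-1$. Choose $\varepsilon_n\in(0,1]$ decreasing to $0$ with $\varepsilon_nd(p,L_n)\le1/n$. Keeping the sets $L_n$ fixed, replace $(c_m)$ by a subsequence such that
$$0<s_m:=f(c_m)\le\varepsilon_m^2.$$
We still have $c_m\in L_n$ for $m\ge n$. Define
$$\varphi_n(x)=f(x)+\varepsilon_nd(x,L_n)-\varepsilon_n^2,\qquad S_n=\{x\in K_0:\varphi_n(x)\le0\}.$$
The functions $\varphi_n$ are convex and Lipschitz, and they converge to $f$ uniformly on bounded sets. The set $S_n$ contains $p$ and every $c_m$ with $m\ge n$. Next put
$$d_m=c_m+s_m^2v\in D_0,\qquad P_n=\operatorname{co}\bigl(\{0,v\}\cup\{d_m-p:m<n\}\bigr).$$
The convex set $S_n+P_n$ contains $S_n$ and all the points $d_m$.

We claim that for each $n$ there is $r_n>0$ such that
$$x\in K_0\cap nB_X,\quad d(x,S_n+P_n)\le r_n\quad\Longrightarrow\quad\varphi_n(x)\le\varepsilon_n^2. \tag{3.2}$$
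Otherwise, since $P_n$ is compact, there are $x_i\in K_0\cap nB_X$, $y_i\in S_n$, and $w\in P_n$ with $\varphi_n(x_i)>\varepsilon_n^2$ and $x_i-y_i\to w$. The sequence $(y_i)$ is bounded, and $w\neq0$ because $\varphi_n$ is Lipschitz. By the definition of $P_n$, we can write $w=\lambda(c-p)+tv$ with $c\in K_0$, $\lambda\in[0,1]$, and $t>0$. Then
$$\frac{x_i+\lambda p}{1+\lambda}-\frac{y_i+\lambda c}{1+\lambda}\longrightarrow\frac{t}{1+\lambda}\,v.$$
This contradicts (3.1) and proves the claim.

Now set
$$E_n=\{x\in X:d(x,S_n+P_n)\le r_n\},\qquad D=D_0\cap\bigcap_nE_n,\qquad K=C\cap D.$$
The set $D$ is closed and convex and contains every $d_m$. The point $p$ belongs to $K$ and is interior to each $E_n$.

Let $x\in K$. For $n\ge\|x\|$, relation (3.2) gives
$$f(x)\le\varepsilon_n\bigl(2\varepsilon_n-d(x,L_n)\bigr).$$
The distances $d(x,L_n)$ are nondecreasing and eventually positive, so $f(x)<0$. Consequently there are a ball $U$ centered at $x$ and an integer $N$ such that $\varphi_n<0$ on $U$ for all $n>N$. For these $n$ we have $K_0\cap U\subset S_n\subset E_n$. With $E=E_1\cap\dots\cap E_N$, this gives
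$$K\cap U=K_0\cap E\cap U. \tag{3.3}$$

If $x$ maximized $f$ on $K$, then by (3.3) and convexity it would maximize $f$ on $K_0\cap E$. That set contains $c_N$, and $f(c_N)>0>f(x)$. This proves (i).

If (1.2) held, we would have
$$0\ge\sigma_K(f)\ge f_1(c_m)+f_2(d_m)=s_m+s_m^2f_2(v)\qquad\forall m.$$
The right-hand side is positive for large $m$. This proves (ii).

Finally, suppose that $(C,D_0)$ has the strong CHIP. The pair $(K_0,E)$ has it too, since $p\in K_0\cap\operatorname{int}E$. By (3.3),
$$N_K(x)=N_{K_0}(x)+N_E(x)=N_C(x)+N_{D_0}(x)+N_E(x)\subset N_C(x)+N_D(x).$$
The reverse inclusion always holds, and (iii) follows. $\square$

### 3.2. The necessity statements

*Proof of Theorem 3.1.* Sufficiency is Proposition 2.1. Conversely, let $K_0$ be a large marginal subset of $C$. Take $v$ from Lemma 2.2(iii), and put $D_0=K_0+[0,1]v$. This set is closed and convex, $C\cap D_0=K_0$, and (3.1) holds. By Proposition 3.4(i) and (ii), $C$ fails (A). $\square$

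*Proof of Theorem 3.2.* (i) Let $K_0$ be the large set in question. As in [9, section 3], we place the second set on the other side of the supporting hyperplane. Choose $v$ with $h(v)=1$, and put $D_0=K_0+[0,1]v$. Then $C\cap D_0=K_0$ and (3.1) holds. For $x\in K_0$ and $g\in N_{K_0}(x)$, we have
$$|g(v)|h\in N_C(x),\qquad g-|g(v)|h\in N_{D_0}(x).$$
So $(C,D_0)$ has the strong CHIP, and Proposition 3.4 shows that (M) fails.

(ii) It remains to prove that (M) fails when the boundary of $C$ contains a large set. If $\operatorname{int}C\neq\emptyset$, separate this large set from $\operatorname{int}C$ and apply (i). If the affine hull of $C$ is proper, then $C$ is large and marginal in itself. Take $v$ from Lemma 2.2(iii) with $K=C$, and apply Proposition 3.4 to the pair $(C,X)$, which has the strong CHIP. $\square$

## 4. Nowhere dense convex sets

A nowhere dense closed convex set is its own boundary. We now show that it can be large and yet have no large marginal subset.

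**Theorem 4.1.** *Let $X$ be a nonreflexive WCG Banach space.*

(i) *There is a bounded, nowhere dense, large set $C\subset X$ whose marginal subsets are all weakly compact. In particular, $C$ has (A) and (M) but fails (B).*

(ii) *The intersection $C'$ of this set with a suitable closed half-space fails (M) and contains a homothetic copy of $C$.*

(iii) *If $X$ is separable, there are both bounded and unbounded nowhere dense large sets whose marginal subsets are all norm compact. These sets also have (A) and (M).*

**Corollary 4.2.** *Let $X$ be a nonreflexive WCG Banach space. There is no family $\mathcal F$ of subsets of $X$ such that a bounded closed convex set has (M) if and only if its boundary contains no member of $\mathcal F$.*

Indeed, a member of $\mathcal F$ in the boundary of $C'$ would also lie in $C$, which is the boundary of $C$.

### 4.1. Construction and properties of the set $C$

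Fix a weakly compact, convex, symmetric set $W$ with dense span in $X$, and put
$$\rho_n(x)=d(x,nW).$$
These functions are convex and $1$-Lipschitz. They satisfy $\rho_n(x)\le\|x\|$ and decrease pointwise to $0$.

Fix $e\in X^{**}\setminus X$ with $\|e\|=1$, and let $\delta=d(e,X)>0$. A standard separation argument now produces a weak\* null sequence on which $e$ stays positive. The set $nW+\frac\delta2B_{X^{**}}$ is convex and weak\* compact, and it does not contain $e$. Hence some $u_n\in X^*$ of norm one satisfies
$$e(u_n)\ge n\sigma_W(u_n)+\delta/2.$$
In particular $|u_n|\le1/n$ on $W$. Thus $h_n=(6/\delta)u_n$ is a bounded sequence with
$$e(h_n)\ge3\quad\forall n,\qquad h_n(x)\to0\quad\forall x\in X. \tag{4.1}$$

Finally, fix a strictly convex norm $|\cdot|$ on $X$ with $|\cdot|\le\|\cdot\|$. It need not be equivalent to the given norm, and it will be specified in section 4.2. Its square is a strictly convex function. Let $\psi(t)=\sqrt{1+t^2}-1$. On $[0,\infty)$ this function is increasing, strictly convex, and $1$-Lipschitz, with $0\le\psi(t)\le t$. Define
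$$G_n(x)=\psi(\rho_n(x))+\frac{|x|^2}{n}-h_n(x),\qquad C=\{x\in X:G_n(x)\le0\ \ \forall n\ge1\}. \tag{4.2}$$
Each $G_n$ is convex. The map $G=(G_n)_n$ takes values in $c_0$ and is Lipschitz on bounded sets. The set $C$ is closed and convex and contains $0$.

Since $G(x)\in c_0$, no point satisfies the constraints with a uniform margin. The following lemma replaces Slater's condition. Let $\Lambda$ be the set of nonnegative sequences with sum $1$, and order $c_0$ coordinatewise.

**Lemma 4.3.** *Let $A\subset X$ be nonempty, bounded, closed, and convex, and let $c>0$. Suppose that*
$$\inf_{x\in A}\sum_n\lambda_nG_n(x)\le-c\qquad\forall\lambda\in\Lambda. \tag{4.3}$$
*Then for every $a\in c_0$ with $\|a\|_\infty<c$ there is $x\in A$ with $G(x)\le a$.*

*Proof of Lemma 4.3.* The map $\Gamma(x)=G(x)+c_0^+$, defined for $x\in A$, has a closed convex graph and a bounded domain. If $a\notin\overline{\Gamma(A)}$, some nonzero $\lambda\in\ell_1$ satisfies $\lambda(a)<\inf\lambda(\Gamma(A))$. Such a $\lambda$ is nonnegative, so we may normalize it to lie in $\Lambda$. Then (4.3) gives $\lambda(a)<-c$, and hence $\|a\|_\infty>c$.

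Thus $\overline{\Gamma(A)}$ contains the closed ball of radius $c$. By Robinson's lemma, $\Gamma(A)$ contains the open ball. $\square$

**Lemma 4.4.** *The set $C$ is nowhere dense and contains no half-line. It is bounded if $|\cdot|$ is equivalent to $\|\cdot\|$. Moreover, for every $t\ge1$, it meets each closed convex set*
$$A\subset\{x\in tB_X:|x|\le1\}$$
*whose weak\* closure in $X^{**}$ contains $te$.*

*Proof of Lemma 4.4.* Each $h_n$ is nonnegative on $C$. If $x+rB_X\subset C$ with $r>0$, then $h_n(x)\ge r\|h_n\|\ge3r$ for all $n$, contrary to (4.1). So $C$ is nowhere dense. The inequality $|x|^2\le h_1(x)$ holds on $C$. It excludes half-lines, and it gives boundedness when the two norms are equivalent.

Let $A$ be as in the statement, and let $\lambda\in\Lambda$. The series $h=\sum_n\lambda_nh_n$ converges in norm, and $e(h)\ge3$. Therefore $\sup_Ah\ge3t$, and
$$\inf_{x\in A}\sum_n\lambda_nG_n(x)\le t+1-\sup_Ah\le1-2t\le-1.$$
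Lemma 4.3 with $a=0$ gives a point of $A\cap C$. $\square$

The next lemma is the central step. Strict convexity creates slack in the constraints at midpoints, and Lemma 4.3 turns this slack into a neighborhood of the origin.

**Lemma 4.5.** *Let $A\subset C$ be nonempty, bounded, closed, and convex. If $\inf_n\sup_A\rho_n>0$, then $0\in\operatorname{int}(C-A)$.*

*Proof of Lemma 4.5.* Choose $R$ with $A\subset RB_X$ and $\eta>0$ with $2\eta<\inf_n\sup_A\rho_n$. Since $\rho_n\to0$ pointwise, $A$ has two distinct points $x_0$ and $x_1$, and there is $N$ with $\rho_N(x_0)\le\eta$. By strict convexity, both numbers
$$b=\frac{|x_0|^2+|x_1|^2}2-\Bigl|\frac{x_0+x_1}2\Bigr|^2,\qquad b'=\min_{\substack{0\le s\le\eta\\ 2\eta\le t\le R}}\left[\frac{\psi(s)+\psi(t)}2-\psi\Bigl(\frac{s+t}2\Bigr)\right]$$
are positive. Since $G\le0$ on $A$ and every term of $G_n$ is convex,
$$G_n\Bigl(\frac{x_0+x_1}2\Bigr)\le-\frac bN\qquad\forall n\le N. \tag{4.4}$$

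For each $M>N$, choose $y_M\in A$ with $\rho_M(y_M)\ge2\eta$. If $N<n\le M$, then $\rho_n(x_0)\le\eta$ and $2\eta\le\rho_n(y_M)\le R$. As $\rho_n$ is convex and $\psi$ is increasing, we obtain
$$G_n\Bigl(\frac{x_0+y_M}2\Bigr)\le\frac{G_n(x_0)+G_n(y_M)}2-b'\le-b'\qquad\text{for } N<n\le M. \tag{4.5}$$

Let $\lambda\in\Lambda$. Either $\sum_{n\le N}\lambda_n\ge1/2$, or $\sum_{N<n\le M}\lambda_n\ge1/2$ for some $M$. Use the midpoint in (4.4) in the first case and the midpoint in (4.5) in the second. Both midpoints belong to $A$, so the remaining coordinates of $G$ are nonpositive there. Hence (4.3) holds with
$$c=\min\{b/(2N),\,b'/2\}.$$

For $u\in X$, let $a(u)=-G(x_0+2u)^+\in c_0$, where the positive part is taken coordinatewise. The map $a$ is continuous and $a(0)=0$. For all sufficiently small $u$, Lemma 4.3 therefore gives $x\in A$ with $G(x)\le a(u)$. By convexity,
$$G\Bigl(\frac{x+x_0}2+u\Bigr)\le\frac{G(x)+G(x_0+2u)}2\le0.$$
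Since $(x+x_0)/2\in A$, this shows that $u\in C-A$. $\square$

### 4.2. The main result

*Proof of Theorem 4.1.* Let $K$ be a marginal subset of the set $C$ in (4.2). By Lemma 4.5, for all $R,\varepsilon>0$ there is $n$ such that
$$K\cap RB_X\subset nW+\varepsilon B_X. \tag{4.6}$$
Grothendieck's lemma [7, Chapter XIII] states that a weakly closed set is weakly compact if, for each $\varepsilon>0$, it lies within $\varepsilon$ of a weakly compact set. Hence $K\cap RB_X$ is weakly compact for every $R$.

(i) Every WCG space has an equivalent strictly convex norm [1]. Take a suitable multiple of it as $|\cdot|$. Then $C$ is bounded and nowhere dense, and its marginal subsets are weakly compact.

Let $V$ be a convex, weak\* closed, weak\* neighborhood of $e$. By Goldstine's theorem, $e$ lies in the weak\* closure of $B_X\cap V$. Lemma 4.4 with $t=1$ shows that $C$ meets $V$. Thus $e$ lies in the weak\* closure of $C$. Since $e\notin X$, the bounded set $C$ is not weakly compact, and so it is large. It has (A) and (M) by Proposition 2.1.

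(ii) Choose $g\in X^*$, points $a,b\in C$, and $\alpha\in\mathbb R$ with $g(a)<\alpha<g(b)$. Put
$$C'=\{x\in C:g(x)\le\alpha\},\qquad F=\{x\in C:g(x)=\alpha\}.$$
For each $x\in C$, at least one of the segments $[a,x]$ and $[b,x]$ meets $F$. Since $g$ is bounded on $C$, there is $T\ge1$ with
$$C\subset\bigl(a+[1,T](F-a)\bigr)\cup\bigl(b+[1,T](F-b)\bigr).$$
If $F$ were weakly compact, then $C$ would be too. Hence the bounded set $F$ is large, and $C'$ fails (M) by Theorem 3.2(i). Moreover, $a+t(C-a)\subset C'$ for small $t>0$.

(iii) When $X$ is separable, choose $W$ norm compact. Then (4.6) shows that each $K\cap RB_X$ is norm compact. Suppose that $K$ contained points $x_0,x_1,\ldots$ with $\|x_i-x_0\|\to\infty$. A subsequence of $(x_i-x_0)/\|x_i-x_0\|$ would converge to a unit vector $u$, and $K$ would contain $x_0+\mathbb R_+u$. Lemma 4.4 excludes this. So every marginal subset is norm compact, for any choice of $|\cdot|$. The choice made in (i) gives the bounded example.

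For the unbounded example, let $(g_i)_{i\ge1}$ be weak\* dense in $B_{X^*}\cap\ker e$. A point of $X$ annihilated by every $g_i$ is a multiple of $e$, and is therefore $0$. Hence
$$|x|^2=\sum_i2^{-i}g_i(x)^2$$
defines a strictly convex norm with $|\cdot|\le\|\cdot\|$.

Fix $t\ge1$ and a net $(x_\gamma)$ in $tB_X$ converging weak\* to $te$. The net is bounded and $g_i(x_\gamma)\to0$ for each $i$, so $|x_\gamma|\to0$. Also $h_1(x_\gamma)\to te(h_1)\ge3t$. Thus $te$ lies in the weak\* closure of
$$\{x\in tB_X:|x|\le1,\ h_1(x)\ge2t\}.$$
By Lemma 4.4, this set meets $C$. Since $t$ is arbitrary, $C$ is unbounded. It contains no half-line, so it is not contained in a line, and it is large. Proposition 2.1 again gives (A) and (M). $\square$

### 4.3. The hypotheses on the space

Neither hypothesis on $X$ can simply be omitted from Theorem 4.1(i). By Talagrand's characterization [13, Proposition 6.13], a Banach space is *weakly $K$-analytic* if and only if it is covered by a family of weakly compact sets indexed by $\mathbb N^{\mathbb N}$ and increasing for the coordinatewise order. Every WCG space is weakly $K$-analytic, while $\ell_\infty$ is not.

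**Theorem 4.6.** *Suppose that $X$ is reflexive, or that $X$ is not weakly $K$-analytic. Then every nowhere dense large set in $X$ has a large marginal subset. Consequently, (A) and (B) are equivalent for all nonempty closed convex subsets of $X$.*

*Proof of Theorem 4.6.* The second assertion follows from the first, together with Proposition 2.1 and Theorems 3.1 and 3.2. So let $C$ be any nowhere dense large set, and assume that $0\in C$.

Given a sequence $(x_m)$ in $C$, choose $\mu_m>0$ with $\sum\mu_m<1$ and $\sum\mu_m\|x_m\|<\infty$. The point $z=\sum\mu_mx_m$ belongs to $C$ and is a limit of points outside $C$. Separating these points from $C$ gives functionals $k_n$ of norm one such that
$$\sigma_C(k_n)-k_n(z)=\Bigl(1-\sum_m\mu_m\Bigr)\sigma_C(k_n)+\sum_m\mu_m\bigl(\sigma_C(k_n)-k_n(x_m)\bigr)\longrightarrow0.$$
All the terms are nonnegative, so
$$\sigma_C(k_n)\to0,\qquad k_n(x_m)\to0\quad\text{for each }m. \tag{4.7}$$
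By Lemma 2.2(ii), a nonempty closed convex set $K\subset C$ is marginal whenever a subsequence of $(k_n)$ tends to $0$ uniformly on bounded subsets of $K$. In what follows we take $x_1$ and $x_2$ linearly independent.

*Case 1: $X$ is reflexive.* Then $C$ is unbounded. If $C$ contains a half-line $\mathbb R_+u$, take $x_m=mu$ for $m\ge3$. By (4.7), the large set $C\cap\operatorname{span}\{x_1,x_2,u\}$ is marginal.

Otherwise take nonzero $x_m$ with $\|x_m\|\to\infty$, and put $w_m=x_m/\|x_m\|$. Every weak cluster point $w$ of $(w_m)$ satisfies $\mathbb R_+w\subset C$, so $w_m\to0$ weakly. By the Bessaga–Pełczyński selection principle [7, Chapter V], this normalized weakly null sequence has a basic subsequence. Since $k_n(w_m)\to0$ when either index is fixed and the other tends to infinity, we can choose alternately increasing indices $m_i$ from that subsequence and $n_j$ such that
$$|k_{n_j}(w_{m_i})|\le2^{-i-j}\qquad\forall i,j.$$
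The coefficient functionals of a normalized basic sequence are uniformly bounded. Hence $k_{n_j}\to0$ in norm on $Y_0=\overline{\operatorname{span}}\{w_{m_i}:i\ge1\}$. By (4.7), the same holds on the finite-dimensional extension $Y=Y_0+\operatorname{span}\{x_1,x_2\}$. Thus $C\cap Y$ is a large marginal subset.

*Case 2: $X$ is not weakly $K$-analytic.* Suppose that $C$ has no large marginal subset. By the Eberlein–Šmulian theorem, we can take $(x_m)$ with no weakly convergent subsequence. Every weak\* cluster point $k$ of $(k_n)$ is nonpositive on $C$ and vanishes at each $x_m$. If $k\ne0$, then $C\cap\ker k$ is large and marginal. Therefore $k_n\to0$ weak\*. For $\alpha\in\mathbb N^{\mathbb N}$, put
$$K_\alpha=\{x\in C\cap\alpha_1B_X:\ |k_n(x)|\le1/j\text{ for all }j\ge1\text{ and }n\ge\alpha_j\}.$$
These sets are bounded and marginal, hence weakly compact. They increase with $\alpha$ and cover $C$. Since $C$ is not marginal in itself, $C-C$ is a neighborhood of $0$. The increasing family of weakly compact sets $\alpha_1(K_\alpha-K_\alpha)$ therefore covers $X$, a contradiction. $\square$

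## References

[1] D. Amir and J. Lindenstrauss, *The structure of weakly compact sets in Banach spaces*, Ann. of Math. (2), 88 (1968), pp. 35–46.

[2] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and Its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[3] H. H. Bauschke, J. M. Borwein, and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Program., 86 (1999), pp. 135–160.

[4] R. I. Boţ and G. Wanka, *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Anal., 64 (2006), pp. 2787–2804.

[5] R. S. Burachik and V. Jeyakumar, *A simple closure condition for the normal cone intersection formula*, Proc. Amer. Math. Soc., 133 (2005), pp. 1741–1748.

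[6] F. Deutsch, *The role of the strong conical hull intersection property in convex optimization and approximation*, in Approximation Theory IX, Vanderbilt University Press, Nashville, TN, 1998, pp. 105–112.

[7] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[8] N. Dunford and J. T. Schwartz, *Linear Operators, Part I*, Interscience, New York, 1958.

[9] E. Ernst and M. Théra, *Boundary half-strips and the strong CHIP*, SIAM J. Optim., 18 (2007), pp. 834–852.

[10] C. Li, K. F. Ng, and T. K. Pong, *The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 18 (2007), pp. 643–665.

[11] J. J. Moreau, *Fonctionnelles convexes*, Séminaire sur les équations aux dérivées partielles, Collège de France, Paris, 1967.

[12] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), pp. 130–143.

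[13] M. Talagrand, *Espaces de Banach faiblement K-analytiques*, Ann. of Math. (2), 110 (1979), pp. 407–438.
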